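# Optimal Distributed Optimization with Inexact Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract**: We determine how much communication and computation $m$ agents need to minimize a sum of convex functions over a time-varying network when each agent has only an inexact $(\delta,L)$-oracle. The distributed subgradient method is known to reach the error level $m\delta$ asymptotically, while accelerated methods accumulate oracle errors. We give a rule that approaches the same level $m\delta$ at the accelerated communication rate, and a variant that attains it in finite time. The numbers of rounds and of oracle calls are simultaneously of optimal order, apart from an additive logarithmic overhead in rounds. The lower bounds hold for randomized algorithms with arbitrary messages. We also show that $m\delta$ is a sharp threshold: below it, errors accumulate over communication rounds, even when the summed oracle is much more accurate than $m\delta$.

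## 1 Introduction

Suppose that each of $m$ networked agents holds a convex function $f_i$, and that together they have to solve
$$\min_{x\in\mathbb R^n} f(x)=\sum_{i=1}^m f_i(x).\tag{1}$$
A standard method for this task is the distributed subgradient method [1]. With exact first-order information, the complexity of (1) is by now well understood. Optimal methods are known for fixed networks [2–4] and for time-varying networks, both for smooth functions [5, 6] and for Lipschitz functions [7].

First-order information is often produced by an inner numerical procedure, and is then inexact. Devolder, Glineur and Nesterov [8] modeled this by the $(\delta,L)$-oracle and found a basic obstruction. If $R$ is the distance to a minimizer, the gradient method has error $\delta+O(LR^2/T)$ after $T$ calls. Any method with the faster rate $LR^2/T^p$, however, must amplify $\delta$ by a factor of order $T^{p-1}$. Their intermediate gradient method [9] attains this trade-off. Recent centralized work on inexactly smooth and Hölder-smooth functions includes [10, 11].

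In networks, inexact oracles have mainly served to describe the disagreement among agents [12–14]. Zhu, Zhang and Tang [15] studied the case in which the local oracles themselves are inexact. Assuming bounded inexact subgradients, they proved that the average iterate of the distributed subgradient method satisfies $\liminf_k f(x_{\rm av}(k))\le f^*+m\delta$, and they left the rate open. Simulating the methods of [8, 9] on the network costs one averaging phase per oracle call. Near the level $m\delta$ this gives only the unaccelerated rate. We are thus led to ask: *Can the agents reach $f^*+m\delta$ at the accelerated communication rate, and how many rounds and oracle calls are necessary?*

To state the answer, let $\tau$ be the mixing time of the network, let $m(\delta+\varepsilon)$ be the target error with $\varepsilon\ge0$, and put
$$\bar\varepsilon=\varepsilon+\frac{\delta^2}{LR^2},\qquad \kappa=\frac{LR^2}{\bar\varepsilon}.$$
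Our contributions are the following.

- We give a rule with which every agent reaches the target using
$$O(\tau\sqrt\kappa)\ \text{ rounds}\qquad\text{and}\qquad O\big(\sqrt\kappa+\kappa\min\{1,\delta/\bar\varepsilon\}\big)\ \text{ oracle calls},\tag{2}$$
plus a logarithmic number of averaging phases that does not depend on $\varepsilon$. Above the level $m\delta$, inexactness therefore costs no extra communication. The rule needs neither function values nor bounded subgradients. It also recovers the optimal convex rates of [6, 7] and extends them to every Hölder exponent.
- We prove that both orders in (2) are necessary, including at $\varepsilon=0$.
- We prove that $m\delta$ is exactly where accelerated communication ends. Even when the summed oracle is accurate enough to allow a smaller error, reaching $(1-\gamma)m\delta$ takes a number of rounds linear in $LR^2/\delta$. For $(1+\gamma)m\delta$, its square root suffices.

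Section 2 fixes the notation, and Section 3 presents the rule. Section 4 proves its convergence, and Section 5 proves the lower bounds. Section 6 works out two examples, and Section 7 concludes.

## 2 Preliminary

### 2.1 Notation

All norms are Euclidean. A bold letter $\mathbf x=\mathrm{col}(x_1,\dots,x_m)$ stacks one vector of $\mathbb R^n$ per agent, and $m\times m$ matrices act on such vectors blockwise. We write $J=\mathbf 1\mathbf 1^\top/m$ for the averaging projection and $P=I-J$ for the disagreement projection. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

### 2.2 Convex function and inexact oracle

Let $h$ be convex. An affine function $\ell$ is a *$(\delta,L)$-reply* for $h$ at $y$ if
$$0\le h(x)-\ell(x)\le \frac L2\|x-y\|^2+\delta\qquad\text{for all }x.\tag{3}$$
Its *slope* $g=\nabla\ell$ is the inexact subgradient. A $(\delta,L)$-oracle [8] returns such a reply at every query point. Our rule allows the replies to be chosen adversarially and to vary between calls. One reply can satisfy (3) for several pairs $(\delta,L)$, which we use in Section 6.

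## 3 Accelerated Distributed Rule with Inexact Oracle

We work in the setting of [15], without its boundedness assumption.

**Assumption 1.** Each $f_i$ is convex, and agent $i$ has a $(\delta,L)$-oracle for it. The function $f$ has a minimizer $x^*$ with $\|x^*\|\le R$.

**Assumption 2.** In round $k$ the agents communicate over a connected graph with a doubly stochastic weight matrix $W(k)$. Its entries are at least $\eta>0$ on the diagonal and on the edges, and zero elsewhere.

We call an integer $\tau$ a *mixing time* if every product $M$ of $\tau$ consecutive weight matrices satisfies
$$JM=MJ=J,\qquad \|PM\mathbf x\|\le\tfrac12\|P\mathbf x\|.\tag{4}$$
Applying such a product is a *mixing step*. Assumption 2 gives $\|PW(k)\mathbf x\|^2\le(1-\eta/(2m^2))\|P\mathbf x\|^2$ by [16], so $\tau=\lceil3m^2/\eta\rceil$ always works. If $\|W(k)-J\|\le1-1/\chi$ for all $k$, then $\tau=\lceil\chi\rceil$ works. Our analysis uses only (4). For a fixed symmetric matrix, Chebyshev acceleration [2] therefore provides a mixing step in $O(\sqrt\chi)$ rounds.

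The rule runs in stages $k=1,\dots,K$. Stage $k$ consists of $N_k$ local steps and one mixing step $M_k$. Local steps are numbered consecutively. We let $I_k$ be the set of steps in stage $k$ and $t_k$ the last of them, with $t_0=0$. Given a momentum parameter $\theta\in[0,1/2]$, set
$$\lambda=4L,\qquad \mu=64L,\qquad a_0=15,\qquad a_t=\frac{k}{N_k}\ \ (t\in I_k),$$
$$b_t=\theta\,(a_0+\dots+a_{t-1}),\qquad \Gamma_k=\sum_{t\le t_k}a_t=15+\frac{k(k+1)}2 .$$

*Initialization.* Set $\mathbf x_0=\mathbf y_0=\mathbf u_0=\mathbf z^0=\mathbf 0$. Let $\mathbf g_0$ stack the slopes returned at the origin, and let $G$ bound their norms. Apply $\lceil\log_2(1+G/(LR))\rceil$ mixing steps to $-\mathbf g_0/\lambda$ and call the result $\mathbf w^0$. Put $\mathbf s^0=\mathbf g_0+\lambda\mathbf w^0$.

*Local steps.* For $t\in I_k$, compute
$$\begin{aligned}
\mathbf x_t&=\frac{N_k\mathbf u_{t-1}+\mathbf z^{k-1}-\frac k\mu(\mathbf g_{t-1}-\mathbf s^{k-1})}{N_k+1},&\qquad
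\mathbf y_t&=\frac{a_t\mathbf x_t+b_t\mathbf y_{t-1}}{a_t+b_t},\\
\mathbf g_t&=\text{the local slopes at }\mathbf y_t,&
\mathbf u_t&=\mathbf x_t-\frac{a_t}\mu(\mathbf g_t-\mathbf g_{t-1}).
\end{aligned}\tag{5}$$

*Communication.* Let $\tilde{\mathbf x}^k$ and $\tilde{\mathbf g}^k$ be the means of $\mathbf x_t$ and $\mathbf g_t$ over $I_k$. Compute
$$\begin{aligned}
&\mathbf v^k=\frac{\Gamma_{k-1}}{\Gamma_k}\mathbf w^{k-1}+\frac k{\Gamma_k}\Big(\tilde{\mathbf x}^k-\frac{\tilde{\mathbf g}^k-\mathbf s^{k-1}}\lambda\Big),\\
&\mathbf w^k=M_k\mathbf v^k,\qquad \mathbf z^k=M_k\tilde{\mathbf x}^k,\qquad \mathbf s^k=\mathbf s^{k-1}+\lambda(\mathbf w^k-\mathbf v^k).
\end{aligned}\tag{6}$$

*Output.* Apply $\lceil\log_4m\rceil$ mixing steps to $\mathbf w^K$. Agent $j$ outputs its block $\hat x_j$ of the result.

Each message contains at most two vectors. The total number of rounds is $\tau(K+K_0)$, where
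$$K_0=\lceil\log_2(1+G/(LR))\rceil+\lceil\log_4m\rceil .$$

Several ingredients of the rule are known. Taking many local steps per communication is the sliding idea [3, 4, 17]. A zero-sum correction like $\mathbf s^k$ is used in [18], and growing weights are used in accelerated primal-dual methods [19]. Predicting with the previous slope goes back to [20]. Momentum through averaged query points appears in [21], and its damping follows the idea of [9]. The new step is to tie the correction to the center of an *averaged upper model* of each $f_i$. This model provides the curvature needed for acceleration while paying $\delta$ only once.

## 4 Convergence Analysis

We first construct the averaged upper model for a single agent. Let $(\delta',L')$ be any second pair for which the replies satisfy (3). The choice $(\delta',L')=(\delta,L)$ is always allowed.

**Lemma 1.** Let $h$ be convex and let $x_0,\dots,x_T$ be arbitrary points. Define $y_t$ as in (5), with $y_0=x_0$, and let $g_t$ be the slope of the reply at $y_t$. Put
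$$A=\sum_{t=0}^Ta_t,\qquad p=\frac1A\sum_{t=0}^Ta_t\Big(x_t-\frac{g_t}\lambda\Big),\qquad q_t=\frac{\min\{a_{t-1},a_t\}}{32L}+\frac{b_t}{2L'} .$$
Then for all $x$ and $u$,
$$\begin{aligned}A[h(x)-h(u)-\delta]\le{}&\sum_{t=0}^Ta_t\Big[\langle g_t,x_t-u\rangle-\frac{\|g_t\|^2}{2\lambda}\Big]+\frac{\lambda A}2\|x-p\|^2\\&+\sum_{t=1}^T\big(\delta'b_t-q_t\|g_t-g_{t-1}\|^2\big).\end{aligned}$$

**Proof.** Let $\ell_t$ be the reply at $y_t$, and put $\varphi_t=\ell_t(y_t)$. By (3),
$$\ell_t\le h\le\ell_{t-1}+\tfrac{L'}2\|\cdot-y_{t-1}\|^2+\delta'.$$
Evaluating this at $y_{t-1}+(g_t-g_{t-1})/L'$ gives
$$\langle g_t,y_t-y_{t-1}\rangle\ge\varphi_t-\varphi_{t-1}-\delta'+\frac{\|g_t-g_{t-1}\|^2}{2L'} .$$
We also have $\langle g_t,y_t-u\rangle\ge\varphi_t-h(u)$ and $a_t(x_t-y_t)=b_t(y_t-y_{t-1})$.

Set $b_0=0$. Define $c_t=a_t+b_t-b_{t+1}=(1-\theta)a_t$ for $t<T$, and $c_T=a_T+b_T$. Then $c_t\ge a_t/2$. Summation by parts gives $\sum c_t=A$, $\sum c_ty_t=\sum a_tx_t$, and
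$$\sum_{t=0}^T c_t\varphi_t-Ah(u)\le\sum_{t=0}^T a_t\langle g_t,x_t-u\rangle+\sum_{t=1}^Tb_t\Big(\delta'-\frac{\|g_t-g_{t-1}\|^2}{2L'}\Big).\tag{7}$$

Let $\bar x$ and $\bar g$ be the means of $x_t$ and $g_t$ with weights $a_t$. Put
$$V=\sum_t a_t\|g_t-\bar g\|^2,\qquad e_t=x-\bar x-\frac{g_t-\bar g}{2L}.$$
Then $\sum c_t\big(y_t+\frac{a_t}{c_t}e_t\big)=Ax$. Convexity, the upper inequality in (3), and $a_t/c_t\le2$ yield
$$\begin{aligned}
Ah(x)-A\delta-\sum_t c_t\varphi_t&\le\sum_t a_t\big[\langle g_t,e_t\rangle+L\|e_t\|^2\big]\\
&=A\langle\bar g,x-\bar x\rangle+LA\|x-\bar x\|^2-\frac V{4L}\\
&\le\frac{\lambda A}2\|x-p\|^2-\sum_t a_t\frac{\|g_t\|^2}{2\lambda}-\frac V{8L}.
\end{aligned}$$
The last line follows by expanding the square with $p=\bar x-\bar g/\lambda$ and $\lambda=4L$. Finally, $\sum_{t\ge1}\min\{a_{t-1},a_t\}\|g_t-g_{t-1}\|^2\le4V$. Adding (7) proves the lemma. ∎

The next lemma concerns the network and holds for arbitrary vectors $\mathbf g_t$, $t\ge1$. Let $\mathbf x^*=\mathrm{col}(x^*,\dots,x^*)$, and define
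$$\mathbf p^k=\frac1{\Gamma_k}\sum_{t\le t_k}a_t\Big(\mathbf x_t-\frac{\mathbf g_t}\lambda\Big),\qquad E_k=\Gamma_k\|P\mathbf w^k\|^2,$$
$$\Pi_k=\sum_{t\le t_k}a_t\Big[\langle\mathbf g_t,\mathbf x_t-\mathbf x^*\rangle-\frac{\|\mathbf g_t\|^2}{2\lambda}\Big]+\frac{\lambda\Gamma_k}2\|P\mathbf p^k\|^2 .$$

**Lemma 2.** Along the rule (5)–(6),
$$\Pi_K+\lambda E_K\le98\,mLR^2+\sum_{t=1}^{t_K}\frac{a_t^2}{2\mu}\|\mathbf g_t-\mathbf g_{t-1}\|^2 .$$

**Proof.** Induction on (6) gives
$$J\mathbf s^k=\mathbf 0,\qquad \mathbf v^k=\mathbf p^k+\mathbf s^{k-1}/\lambda,\qquad \mathbf w^k=\mathbf p^k+\mathbf s^k/\lambda.\tag{8}$$
For any $\mathbf s$ with $J\mathbf s=\mathbf 0$, expanding the squares shows that
$$\Pi_k=\sum_{t\le t_k}a_t\Big[\langle\mathbf g_t-\mathbf s,\mathbf x_t-\mathbf x^*\rangle-\frac{\|\mathbf g_t-\mathbf s\|^2}{2\lambda}\Big]+\frac{\lambda\Gamma_k}2\Big\|P\mathbf p^k+\frac{\mathbf s}\lambda\Big\|^2 .$$
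Fix $k\ge1$ and use $\mathbf s=\mathbf s^{k-1}$ in both $\Pi_k$ and $\Pi_{k-1}$. Write
$$D_k=\sum_{t\in I_k}a_t\langle\mathbf g_t-\mathbf s,\mathbf x_t-\mathbf x^*\rangle,\qquad V_k=\Gamma_k\|P\mathbf v^k\|^2.$$
By (8) and Jensen's inequality,
$$\Pi_k-\Pi_{k-1}\le D_k-\frac k{2\lambda}\|\tilde{\mathbf g}^k-\mathbf s\|^2+\frac\lambda2(V_k-E_{k-1}).\tag{9}$$

We first bound the disagreement. By (4) we have $E_k\le V_k/4$, and by (6),
$$V_k\le2E_{k-1}+\frac{4k^2}{\Gamma_k}\Big(\|P\tilde{\mathbf x}^k\|^2+\frac{\|\tilde{\mathbf g}^k-\mathbf s\|^2}{\lambda^2}\Big).$$
Moreover $\Gamma_k\ge k^2/2$, and $\Gamma_k-6k=(k-5)(k-6)/2\ge0$. Therefore
$$\begin{aligned}\frac\lambda2(V_k-E_{k-1})+\lambda(E_k-E_{k-1})&\le\frac{3\lambda}4(V_k-2E_{k-1})\\&\le6\lambda\|P\tilde{\mathbf x}^k\|^2+\frac k{2\lambda}\|\tilde{\mathbf g}^k-\mathbf s\|^2.\end{aligned}\tag{10}$$

We next bound $D_k$. The local steps (5) satisfy
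$$a_t(\mathbf g_t-\mathbf s)=\mu(\mathbf u_{t-1}-\mathbf u_t)+\frac\mu{N_k}(\mathbf z^{k-1}-\mathbf x_t).$$
Take the inner product with $\mathbf x_t-\mathbf x^*$, and use
$$\begin{aligned}2\langle\mathbf u_{t-1}-\mathbf u_t,\mathbf x_t-\mathbf x^*\rangle&\le\|\mathbf u_{t-1}-\mathbf x^*\|^2-\|\mathbf u_t-\mathbf x^*\|^2+\|\mathbf u_t-\mathbf x_t\|^2,\\
2\langle\mathbf z^{k-1}-\mathbf x_t,\mathbf x_t-\mathbf x^*\rangle&\le\|\mathbf z^{k-1}-\mathbf x^*\|^2-\|\mathbf x_t-\mathbf x^*\|^2 .\end{aligned}$$
By Jensen's inequality and (4),
$$\frac1{N_k}\sum_{t\in I_k}\|\mathbf x_t-\mathbf x^*\|^2\ge\|\tilde{\mathbf x}^k-\mathbf x^*\|^2\ge\|\mathbf z^k-\mathbf x^*\|^2+\tfrac34\|P\tilde{\mathbf x}^k\|^2 .$$
With $Z_k=\frac\mu2\big(\|\mathbf u_{t_k}-\mathbf x^*\|^2+\|\mathbf z^k-\mathbf x^*\|^2\big)$, we obtain
$$D_k\le Z_{k-1}-Z_k-\frac{3\mu}8\|P\tilde{\mathbf x}^k\|^2+\sum_{t\in I_k}\frac{a_t^2}{2\mu}\|\mathbf g_t-\mathbf g_{t-1}\|^2.\tag{11}$$

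Since $3\mu/8=6\lambda$, adding (9)–(11) shows that $\Pi_k+\lambda E_k+Z_k$ grows in stage $k$ by at most the last sum in (11). Initially,
$$\Pi_0=15\Big[-\langle J\mathbf g_0,\mathbf x^*\rangle-\frac{\|J\mathbf g_0\|^2}{2\lambda}\Big]\le30\,mLR^2,\qquad Z_0\le64\,mLR^2 .$$
The initialization gives $\|P\mathbf w^0\|\le\sqrt mR/4$, so $\lambda E_0\le4mLR^2$. Summing over $k$ completes the proof. ∎

Combining the two lemmas gives our first main result.

**Theorem 3.** Let Assumptions 1 and 2 hold, and use one of the following schedules.

- a) Take $N_k=k$ and $\theta=0$, and put $e=0$.
- b) Take $N_k=N$ with $8LN^2\ge L'$, take $\theta=L'/(16LN^2)$, and put $e=\delta'L'K/(16LN)$.

Then for every agent $j$ and every $x\in\mathbb R^n$,
$$\frac{f(x)-f(x^*)}m\le\delta+e+\frac{200LR^2}{K^2}+4L\|x-\hat x_j\|^2.\tag{12}$$
Here $x^*$ may be any point with $\|x^*\|\le R$. In particular, schedule a) gives
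$$f(\hat x_j)\le f^*+m\delta+\frac{200\,mLR^2}{K^2}.$$

**Proof.** We first check that $q_t\ge a_t^2/(2\mu)$. Under a) this holds because $a_t=1$ for $t\ge1$. Under b), for $t\in I_k$, the bound $\Gamma_{k-1}\ge k^2/4$ gives
$$q_t\ge\frac{\theta\Gamma_{k-1}}{2L'}\ge\frac{k^2}{128LN^2}=\frac{a_t^2}{2\mu}.$$
Under both schedules, $\delta'\sum_tb_t\le\delta'\theta t_K\Gamma_K=e\Gamma_K$.

Let $p_{\rm av}$ be the average of the blocks $p_i^K$ of $\mathbf p^K$. By (8), it is also the average of the blocks of $\mathbf w^K$. The final mixing steps therefore give $m\|\hat x_j-p_{\rm av}\|^2\le\|P\mathbf w^K\|^2$. Hence
$$\sum_i\|x-p_i^K\|^2=\|P\mathbf p^K\|^2+m\|x-p_{\rm av}\|^2\le\|P\mathbf p^K\|^2+2\|P\mathbf w^K\|^2+2m\|x-\hat x_j\|^2 .$$
Summing Lemma 1 over the agents, with $u=x^*$ and $T=t_K$, we get
$$\Gamma_K\big[f(x)-f(x^*)-m(\delta+e)-\lambda m\|x-\hat x_j\|^2\big]\le\Pi_K+\lambda E_K-\sum_tq_t\|\mathbf g_t-\mathbf g_{t-1}\|^2 .$$
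By Lemma 2, the right side is at most $98mLR^2$. Now divide by $m\Gamma_K\ge mK^2/2$. The optimality of $x^*$ was not used. ∎

**Remark 4.** Schedule a) depends on neither $\delta$ nor $K$. It makes about $K^2/2$ oracle calls, which is consistent with the obstruction in [8]. If call $t$ of agent $i$ has accuracy $\delta_{i,t}$, the same proof replaces $m\delta$ by $\Gamma_K^{-1}\sum_{i,t}a_t\delta_{i,t}$. Thus $f(\hat x_j)\to f^*$ whenever the accuracies tend to zero in the Cesàro sense.

Because (12) holds at every $x$, the remaining excess over $m\delta$ can be removed entirely.

**Theorem 5.** Let Assumptions 1 and 2 hold with $0<\delta\le LR^2$, and put $\varepsilon_0=\delta^2/(432LR^2)$. Run schedule a), with $2L$ in place of $L$, on the functions $f_i+\frac{\varepsilon_0}{2R^2}\|\cdot\|^2$. If $K\ge420LR^2/\delta$, then $f(\hat x_j)\le f^*+m\delta$ for every $j$.

**Proof.** Adding the tangent of the quadratic term to each reply gives a $(\delta,2L)$-oracle for the modified function. Since $400LR^2/K^2\le\varepsilon_0$, inequality (12) yields, for all $x$,
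$$\frac{f(x)-f^*}m\le\delta+\frac32\varepsilon_0-\frac{\varepsilon_0\|x\|^2}{2R^2}+8L\|x-\hat x_j\|^2 .$$
If $\|\hat x_j\|\ge2R$, take $x=\hat x_j$. Otherwise $\|\hat x_j-x^*\|\le3R$, and we take $x=\hat x_j+\gamma(\hat x_j-x^*)$ with $\gamma=\delta/(144LR^2)$. By convexity,
$$(1+\gamma)\frac{f(\hat x_j)-f^*}m\le\frac{f(x)-f^*}m\le\delta+\frac32\varepsilon_0+72\gamma^2LR^2=(1+\gamma)\delta .\qquad∎$$

## 5 Optimality Analysis

In this section, an *algorithm* performs $Q$ communication rounds and $T\ge1$ oracle steps in any prescribed order. In a round, each agent sends arbitrary messages to its current neighbors. In an oracle step, each agent makes one query and sees the whole reply, including its value. The agents may know the network and share random bits.

Queries and outputs are required to have norm at most $B$, where $B$ is arbitrary but independent of the dimension. Our rule meets this requirement, because (3) implies that slopes at two points $y,y'$ differ by at most $L\|y-y'\|+\sqrt{2L\delta}$.

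We define hard instances on $\mathbb R^d$ and move them to $\mathbb R^n$ by composing all functions and replies with $U^\top$, where $U^\top U=I_d$. This preserves (3) and the bound $R$. The next lemma is a version of the random embedding technique; see, for example, [22].

**Lemma 6.** Suppose the oracles on $\mathbb R^d$ have only finitely many distinct replies on the ball of radius $B$. Let $\zeta>0$ and let $n$ be large enough. For every algorithm there is an embedding $U$ such that, with probability at least $0.99$, every query and output $x$ satisfies
$$\operatorname{dist}(U^\top x,S)\le\zeta .$$
Here $S\subset\mathbb R^d$ is the span of the slopes of those earlier replies that could have reached the agent producing $x$.

**Proof.** Fix the random bits and draw $U$ uniformly. A *record* assigns one of the finitely many replies to each of the $mT$ calls. The number of records does not depend on $n$.

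For a fixed record, run the algorithm with the recorded replies, whether or not they are the true ones. The space $S$ belonging to a given query or output $x$ is then deterministic, and $x$ depends on $U$ only through its restriction to $S$. Given this restriction, $U$ maps each unit vector orthogonal to $S$ to a uniform unit vector in $(US)^\perp$. Hence
$$\mathbb E\operatorname{dist}(U^\top x,S)^2\le dB^2/(n-d).$$
By Markov's inequality and a union bound over records, queries and outputs, the failure probability is at most $0.01$ for large $n$. The true run follows one of the records. Averaging over the random bits gives a fixed $U$. ∎

The following bound has coefficient exactly one in front of $\delta$. Its proof uses the classical chain functions [23], the splitting of a chain among agents [2, 24], and the moving star of [5]. We add a direction in which the oracle hides the rest of its error budget.

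**Theorem 7.** Let $m\ge2$, $1\le\tau\le m$ and $0<\delta\le LR^2/6$. There is a network satisfying Assumption 2, with mixing time $\tau$, on which the following holds for all large $n$. For every algorithm there is an instance satisfying Assumption 1, with $G\le LR$, such that with probability at least $0.99$ every output obeys
$$\frac{f(\hat x)-f^*}m\ge\delta-\frac{4\delta^2}{LR^2}+\frac1{2304}\max\left\{\frac{LR^2}{(1+Q/\tau)^2},\ \frac{LR^2}{T^2},\ \min\Big\{\frac{LR^2}T,\sqrt{\frac{\delta LR^2}T}\Big\}\right\}.$$

**Proof.** *The network.* Let $r=\lfloor\tau/6\rfloor$. If $r=0$, use the complete graph with $W=J$, and divide the agents into two groups of size at least $m/4$.

If $r\ge1$, reserve $r$ disjoint relay blocks of $b=\lceil m/(6r)\rceil\le m/(3r)$ agents each. Divide the other agents into two groups of size at least $m/4$. In round $k$, join every agent of block $k\bmod r$ to all other agents. Take $W(k)=I-\mathcal L_k/m$, where $\mathcal L_k$ is the Laplacian of this graph. Its nonzero eigenvalues are $b$ and $m$. Thus Assumption 2 holds with $\eta=1/m$, and $\|W(k)-J\|\le1-1/(6r)$, so $\tau$ is a mixing time.

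Information leaving a group is received only by the active block, and the next $r-1$ active blocks do not hold it when their turns begin. In both cases, information therefore needs at least $r+1>\tau/6$ rounds to pass between the groups.

*Two chain instances.* Let $\xi\in\mathbb R^d$, and put $\beta=R/\sqrt{2d}$ and $\xi_0=\beta$.

In instance I, take $d=1+\min\{T,1+\lfloor6Q/\tau\rfloor\}$. Agents of the first group hold
$$h_i(\xi)=\frac L8\sum_{j\text{ odd}}(\xi_j-\xi_{j-1})^2 .$$
Agents of the second group hold the corresponding sum over even $j$, and relay agents hold zero. The exact tangents are $(\delta_1,L/2)$-replies with $\delta_1=0$. By the Cauchy–Schwarz inequality,
$$\frac1m\sum_ih_i(\xi)\ge\frac{L(\beta-\xi_d)^2}{32d}.$$
At $\xi_d=0$ the right side equals $\Lambda=LR^2/(64d^2)$.

In instance II, take $d=T+1$, $\delta_1=\min\{\delta/2,LR^2/(32T)\}$ and $\sigma=\sqrt{L\delta_1/2}$. Every agent holds
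$$h_i(\xi)=\sigma\max\{0,\beta-\xi_1,\dots,\beta-\xi_d\},$$
and the oracle returns the first maximizing piece. Two slopes differ by at most $\sqrt2\sigma$, so this is a $(\delta_1,L/2)$-reply. We have $h_i(\xi)\ge\sigma(\beta-\xi_d)$. At $\xi_d=0$ the right side equals
$$\Lambda=\sigma\beta\ge\sqrt{\delta_1LR^2/(8T)}\ge2\delta_1 .$$

*The hidden direction.* Put $\varrho=\delta^2/(LR^2)$ and $\delta_2=\delta-\delta_1-3\varrho\ge0$. Add a coordinate $\omega$, and set
$$f_i(\xi,\omega)=h_i(\xi)+\delta_2\max\{0,1-\sqrt2\,\omega/R\}.$$
Then $f^*=0$, and it is attained at $(\beta,\dots,\beta,R/\sqrt2)$, which has norm $R$.

For the new term, the oracle returns the zero function if $\omega\ge0$, and the other affine piece if $\omega<0$. In either case, the error of this reply at a point $\omega'$ is at most
$$\delta_2+\frac{\sqrt2\,\delta_2}R|\omega'-\omega|\le\delta_2+2\varrho+\frac L4|\omega'-\omega|^2 .$$
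We thus have a $(\delta-\varrho,L/2)$-oracle for $f_i$.

Finally, let the oracle round each query $y$ to a nearest point $y'$ of $3\zeta\mathbb Z^{d+1}$ before replying. Since
$$\tfrac L4\|x-y'\|^2\le\tfrac L2\|x-y\|^2+\tfrac L2\|y-y'\|^2,$$
this is a $(\delta,L)$-oracle for small $\zeta$. It has finitely many replies on any ball.

*Progress of the algorithm.* Consider the event of Lemma 6. A rounded query vanishes in every coordinate in which all the slopes available to that agent vanish. By induction, no slope ever has an $\omega$-component.

In both instances, each oracle step reveals at most one new coordinate of $\xi$, in increasing order. In instance I, coordinate $j\ge2$ is first revealed by the term $(\xi_j-\xi_{j-1})^2$, at a query with $\xi_{j-1}\ne0$. All earlier slopes with a nonzero component $j-1$ belong to the other group. Successive coordinates are therefore revealed at least $r+1$ rounds apart. By the choice of $d$, coordinate $d$ is never revealed in either instance.

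Every output thus has $|\xi_d|\le\zeta$ and $|\omega|\le\zeta$. For small $\zeta$ it follows that
$$\frac{f(\hat x)}m\ge\delta_2+\Lambda-\varrho=\delta-4\varrho+(\Lambda-\delta_1).$$
In instance I, we have $d\le\min\{2T,6(1+Q/\tau)\}$, which gives the first two terms of the maximum. In instance II,
$$\Lambda-\delta_1\ge\frac\Lambda2\ge\frac1{32}\min\Big\{\frac{LR^2}T,\sqrt{\frac{\delta LR^2}T}\Big\}.$$
Choosing the instance with the larger bound completes the proof. ∎

The upper and lower bounds now give the complexity of the problem.

**Theorem 8.** Let $\delta>0$ and $\varepsilon\ge0$, and let $\kappa=LR^2/\bar\varepsilon$ exceed a sufficiently large absolute constant. Put $T_*=\sqrt\kappa+\kappa\min\{1,\delta/\bar\varepsilon\}$.

- a) Under Assumptions 1 and 2, every agent can reach $f(\hat x_j)\le f^*+m(\delta+\varepsilon)$ using $O(\tau(\sqrt\kappa+K_0))$ rounds and $O(T_*)$ oracle steps.
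- b) Let $m\ge2$ and $\tau\le m$. Any algorithm that achieves this with probability at least $1/2$, on all such instances and all networks with mixing time $\tau$, needs $\Omega(\tau\sqrt\kappa)$ rounds and $\Omega(T_*)$ oracle steps.

**Proof.** The assumption on $\kappa$ implies $\delta\le LR^2/6$. For a), we distinguish three cases.

- If $\varepsilon\le\delta^2/(LR^2)$, use Theorem 5.
- If $\delta^2/(LR^2)<\varepsilon\le\delta$, use schedule a) with $K=\lceil20\sqrt{LR^2/\varepsilon}\rceil$.
- If $\varepsilon>\delta$, use schedule b) with the same $K$, with $(\delta',L')=(\delta,L)$ and $N=\lceil\delta K/\varepsilon\rceil$. Then $e\le\varepsilon/16$.

In all cases $K=O(\sqrt\kappa)$. In the first two, $\delta/\bar\varepsilon\ge1/2$ and the number of oracle steps is $O(K^2)=O(T_*)$. In the third it is $1+NK=O(T_*)$.

For b), the maximum in Theorem 7 must be $O(\bar\varepsilon)$. Solving for $Q$ and $T$ gives the claim. ∎

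**Remark 9.** Take $\varepsilon=0$. Up to the overhead $K_0$, attaining the level $f^*+m\delta$ of [15] takes $\Theta(\tau LR^2/\delta)$ rounds and $\Theta((LR^2/\delta)^2)$ oracle steps.

In Theorem 7 all agents err at the same points. If they err at different points, their sum is more accurate, and errors below $m\delta$ become attainable. We now show that accelerated communication still ends at $m\delta$.

**Assumption 3.** At every point, the sum of the $m$ local replies is an $(m\bar\delta,mL)$-reply for $f$.

**Theorem 10.** Let $2\delta/m\le\bar\delta$ and $2\bar\delta\le\Delta<\delta\le LR^2$. Consider instances satisfying Assumptions 1 and 3 on the complete graph.

- a) The error $m\Delta$ can be reached in $O\big(\sqrt{LR^2/\Delta}+\bar\delta LR^2/\Delta^2\big)$ rounds.
- b) Suppose that
$$Q+2\le\frac{\min\{\bar\delta,\ \delta-\Delta\}\,LR^2}{12\Delta^2}.$$
Then for every $T$ and all large $n$, every algorithm has error greater than $m\Delta$ on some instance, with probability at least $0.99$.

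**Proof.** For a), the agents simulate a single agent that holds $f/m$ and has a $(\bar\delta,L)$-oracle. Each call costs one round. Apply schedule b) as in the proof of Theorem 8, with $\varepsilon=\Delta/2$.

For b), we construct an oracle that recognizes a query made without consulting the other agents. Put
$$\rho=\tfrac14\min\{\bar\delta,\delta-\Delta\},\qquad \sigma=\sqrt{L\rho/2},\qquad \beta=\frac{\Delta+\rho}\sigma,\qquad \zeta=\frac\rho{6\sigma}.$$
Use coordinates $\xi_{j,i}$, with unit vectors $e_{j,i}$, for $1\le j\le Q+2$ and $0\le i\le m$. Agent $i$ holds
$$f_i=\max_{0\le j\le Q+2}\ell_{j,i},\qquad \ell_{0,i}=0,\qquad \ell_{j,i}(\xi)=\sigma(\beta-\xi_{j,0}-\xi_{j,i})\quad(j\ge1).$$
The minimum $f^*=0$ is attained at $\beta\sum_je_{j,0}$. Since $\rho\le\Delta/8$, the squared norm of this point is at most $3(Q+2)\Delta^2/(L\rho)\le R^2$.

Given $\xi$, consider the largest $j$ such that $|\xi_{j,i}|>\zeta$ for some $i\ge1$. If this $j$ exists and the corresponding $i$ is unique, we say that agent $i$ is *tagged* at $\xi$. At most one agent is tagged at any point. The oracle of agent $i$ returns the piece of smallest index whose value at $\xi$ is within a given tolerance of $f_i(\xi)$. The tolerance is $\Delta+2\rho$ if the agent is tagged, and $\rho$ otherwise.

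Two slopes of $f_i$ differ by at most $2\sigma$, and $2\sigma t\le\frac L2t^2+\rho$ for all $t$. Hence a tagged reply has accuracy $\Delta+3\rho\le\delta$, and an untagged reply has accuracy $2\rho\le\bar\delta/2$. At any point these accuracies sum to at most $\delta+m\bar\delta/2\le m\bar\delta$. Assumptions 1 and 3 therefore hold.

Let $S_k=\operatorname{span}\{e_{j,i}:j\le k,\ 0\le i\le m\}$, and consider the event of Lemma 6. We claim that while exactly $k$ rounds have been completed, every reply has index at most $k+1$.

Assume this for all earlier replies. A query $\xi$ of agent $i$ is then within $\zeta$ of $S_k+\mathbb R(e_{k+1,0}+e_{k+1,i})$. If some piece of index at most $k+1$ attains $f_i(\xi)$, the claim is clear. Otherwise $f_i(\xi)\le\sigma(\beta+2\zeta)$, and there are two cases.

- If $|\xi_{k+1,i}|>\zeta$, then agent $i$ is tagged. Since $\sigma(\beta+2\zeta)\le\Delta+2\rho$, the oracle returns the zero piece.
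- If $|\xi_{k+1,i}|\le\zeta$, then $|\xi_{k+1,0}|\le3\zeta$. Thus $\ell_{k+1,i}(\xi)\ge\sigma(\beta-4\zeta)\ge f_i(\xi)-\rho$, so the returned index is at most $k+1$.

This proves the claim. Every output is therefore within $\zeta$ of $S_{Q+1}$. At such a point, $f_i\ge\ell_{Q+2,i}\ge\sigma(\beta-2\zeta)>\Delta$ for all $i$. ∎

**Remark 11.** Let $m\ge8$, $\bar\delta=2\delta/m$ and $0<\gamma\le1/2$. The summed oracle then has accuracy $2\delta$ instead of $m\delta$. For large $LR^2/\delta$, the error $(1+\gamma)m\delta$ is reached in $O(\sqrt{LR^2/(\gamma\delta)})$ rounds. The error $(1-\gamma)m\delta$ is also attainable, but it needs $\Omega(\min\{\gamma,1/m\}LR^2/\delta)$ rounds, however much local computation is allowed.

## 6 Examples

The second pair $(\delta',L')$ in Theorem 3 makes the rule useful for exact oracles as well. The counts below omit the overhead $K_0$.

*Hölder-smooth functions.* Suppose the subgradients of each $f_i$ are Hölder continuous with constant $H$ and exponent $\nu\in[0,1]$. For every $r>0$, exact tangents are $(Hr^{1+\nu},2Hr^{\nu-1})$-replies. Define $(\delta,L)$ by $r=R/K$, and define $(\delta',L')$ by $r'=rK^{-2/(1+3\nu)}$. Take $N=\lceil K^{(1-\nu)/(1+3\nu)}\rceil$.

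Then $L'\le LN^2$ and $e\le\delta/16$, so Theorem 3 gives
$$f(\hat x_j)-f^*\le402\,mH(R/K)^{1+\nu}.$$
For $\varepsilon\le HR^{1+\nu}$, the error $m\varepsilon$ is thus reached with
$$O\Big(\tau\big(HR^{1+\nu}/\varepsilon\big)^{\frac1{1+\nu}}\Big)\ \text{ rounds}\qquad\text{and}\qquad O\Big(\big(HR^{1+\nu}/\varepsilon\big)^{\frac2{1+3\nu}}\Big)\ \text{ oracle steps}.$$
The endpoints $\nu=0$ and $\nu=1$ are the rates of [7] and [6], respectively.

The oracle count is optimal already for one agent [25]. The round count is optimal for the linear-span algorithms of [5, 7]. To see this, replace each term of instance I by $\frac H8d^{(\nu-1)/2}|\xi_j-\xi_{j-1}|^{1+\nu}$, with zero subgradient at a kink. The Hölder constant is then at most $H$, and the error at $\xi_d=0$ is $\Omega(mH(R/d)^{1+\nu})$.

*LASSO.* The example in [15] has $f_i(x)=\frac12\|A_ix-y_i\|^2+\alpha\|x\|_1$, whose subgradients are unbounded. Put $L_0=\max_i\|A_i\|^2$ and $H_0=2\alpha\sqrt n$. Exact tangents are $(\delta,L_0+H_0^2/\delta)$-replies for every $\delta>0$. Choose
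$$\delta=\varepsilon,\qquad K=\big\lceil\sqrt{LR^2/\varepsilon}\,\big\rceil,\qquad N=\big\lceil KH_0^2/(\varepsilon L)\big\rceil,\qquad \delta'=\varepsilon/(NK).$$
Then $L'\le2LN^2$ and $e\le\varepsilon/8$. The error is at most $202m\varepsilon$ after $K=O(1+R\sqrt{L_0/\varepsilon}+H_0R/\varepsilon)$ mixing steps and $O(K+H_0^2R^2/\varepsilon^2)$ oracle steps.

## 7 Conclusion

With local $(\delta,L)$-oracles, a time-varying network can reach the error level $m\delta$ at the accelerated communication rate. The whole cost of inexactness falls on local computation, and both costs have matching lower bounds. Below $m\delta$, local computation can no longer prevent errors from accumulating over rounds. Our lower bounds concern high dimension, and they do not account for the additive overhead of $\tau K_0$ rounds. Determining that overhead, and extending the results to strongly convex oracles, are left for future work.
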